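# Estimation of false discovery proportion in linear factor models: The signal threshold from fixed to diverging degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $k$ linear constraints are tested for each of $m$ responses sharing $r$ latent factors. For fixed $k$, Du and Zhang estimated the false discovery proportion (FDP) of the oracle tests up to a constant factor, which exceeds one when a positive fraction of the responses carry bounded signals. We determine when this factor can be removed, and we allow $k$ and $r$ to diverge. We assume normal errors whose correlation matrix has norm at most $m/N$ with $N\to\infty$, a known number of pervasive factors, and a null majority in every loading direction. The residual degrees of freedom $d\ge2$ that are used must satisfy $\max(k,r^2)=O(d)$ and $r^2d\le N^{1-\epsilon}$. At a fixed threshold, the oracle FDP can then be estimated consistently, uniformly over signals with non-centrality at least $\lambda$, if and only if $\lambda/\lambda_*\to\infty$, where
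$$\lambda_*=\frac{\sqrt{k+\log N}}{(\log N)^{3/2}}.$$
For $\lambda$ up to a small multiple of $\lambda_*\log^2N$, the minimax error has upper and lower bounds of the form $C\exp(-c\sqrt{\lambda/\lambda_*})$. The estimator needs no knowledge of the factors, loadings or variances, and the sample size may stay bounded. The lower bound holds even when these quantities are known.

**MSC 2020 subject classifications:** Primary 62H15, 62H25; secondary 62C20.

**Keywords and phrases:** Diverging degrees of freedom, factor-adjusted procedure, false discovery proportion, minimax estimation, non-central $F$ distribution, null proportion.

## Contents

1. Introduction
2. Counting true nulls among non-central $F$ statistics
3. Testing $k$ linear constraints in a linear factor model
4. Uniform accuracy of the factor adjustment
5. Concluding remarks

Appendices A–D; References

## 1. Introduction

In genomics and imaging, the same regression is often fitted to thousands of responses, and discoveries are screened by false discovery rate methods ([1]). Unrecorded variables, such as processing batches, act on many responses at once. They make the tests strongly dependent, so the realized false discovery proportion (FDP) may be far from its mean. Latent factor models are used both to describe this effect ([8]) and to remove it before testing ([16]; [10]).

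Du and Zhang [7] studied factor adjustment for chi-squared tests with a fixed number $k$ of degrees of freedom. Their Theorem 1 shows that an estimator of Storey's type ([18]) approaches the FDP of the oracle tests multiplied by
$$c_{\rm DZ}=1+\frac{1-\pi_0}{\pi_0}\cdot\frac{1-\bar F(t_0)}{1-t_0}.$$
Here $\pi_0$ is the null proportion, $t_0$ is a tuning parameter, and $\bar F$ is the limiting distribution function of the non-null $p$-values. When $\pi_0<1$, the factor equals one only if almost all signals diverge. Their estimate of the latent factors requires a growing sample size $n$ and an initial subset of responses whose non-null fraction is $o(1/n)$. They left large $k$ as an open problem.

Later work on factor adjustment has relaxed other assumptions. Wang et al. [20] allowed the factors to be confounded with the design, and justified their tests as $n\to\infty$ under negative controls or sparsity. Fan et al. [9] treated heavy-tailed errors for $k=1$, replacing $\pi_0$ by one or by Storey's estimator. The closest result is that of Harada [11], who estimated the realized factors and $\pi_0$ jointly without sparsity. Its theory covers $k=1$ with known loadings and variances, and requires the smallest signal to diverge.

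Weak signals are better understood for normal means without factor adjustment. The Fourier estimators of [12], [13] and [2] recover $\pi_0$ from signals that are individually undetectable, and [6] extends this approach to other families. Carpentier and Verzelen [4] obtained minimax separation rates for testing sparsity. In the dense case their rates identify $1/\log m$ as the critical squared signal. Kotekal and Gao [14] found optimal rates for estimating a common null mean and variance. We have found no corresponding threshold for non-central chi-squared or $F$ statistics that tracks $k$, even without latent factors.

This article gives that threshold and attains it in the factor model. We work with normal errors, a known number of pervasive factors, a null majority, and the dimension restrictions of Section 3.1. If $N$ denotes the effective number of independent tests, the critical non-centrality is
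$$\lambda_*\asymp\begin{cases}1/\log N,&k\le\log N,\\ \sqrt k/(\log N)^{3/2},&k\ge\log N.\end{cases}$$
Well above this level our estimator is consistent, with $c_{\rm DZ}$ replaced by one. At or below it, no estimator of the oracle FDP is uniformly consistent. Thus about $\log N$ degrees of freedom cost nothing in order of magnitude, and neither do unknown factors, loadings and variances. No initial subset is needed when the nulls form a majority of all responses in the sense of condition C4.

Several ingredients come from earlier work. The rotation of the data follows [19] and [20], and the recovery of a factor space at fixed $n$ goes back to [15]. Estimating the factors by maximizing an estimate of $\pi_0$ appears in [11]. Chebyshev polynomials were combined with empirical Laplace transforms in [3], where a logarithmic exponent $3/2$ arises for one-sided normal shifts. Our lower bound uses moment matching ([17]), in the form developed for support size estimation in [21]. The new steps are a deconvolution of the non-central $F$ family with optimal dependence on $k$, and its uniform validity over estimated factor adjustments.

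Section 2 constructs the deconvolution. Section 3 presents the procedure and the main results, and Section 4 treats the estimated factors. Section 5 discusses limitations. Proofs are in the appendices.

## 2. Counting true nulls among non-central $F$ statistics

### 2.1. An unbiased transform of the $p$-value

Let $k\ge1$ and $d\ge2$, and put $a=k/2$ and $b=d/2$. Let $T\sim\chi^2_k(\lambda)$ and $S\sim\chi^2_d$ be independent, where $\lambda$ is the non-centrality parameter. Write $I_{a,b}$ for the ${\rm Beta}(a,b)$ distribution function. The $p$-value of the $F$ test and its distribution function are
$$P=1-I_{a,b}\{T/(T+S)\},\qquad F_\lambda(t)={\rm P}_\lambda(P\le t).$$
For $0<u\le1/2$ and $x=I_{a,b}^{-1}(1-t)$, define
$$\psi_u(t)=(1-u)^{-a}\left\{\frac{1-x/(1-u)}{1-x}\right\}^{b-1}{\bf 1}(x<1-u).\tag{1}$$
Lemma 1 in Appendix B shows that
$${\rm E}_\lambda\psi_u(P)=e^{-u\lambda/2}\qquad\text{for all }\lambda\ge0.\tag{2}$$
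This identity is exact even for $d=2$, so the individual variances never have to be estimated consistently. For $k=1$ and $d\to\infty$, $\psi_u$ becomes the normal weight function of [11].

### 2.2. Approximation of the null proportion

We combine the exponentials in (2) to approximate ${\bf 1}(\lambda=0)$. For integers $1\le q\le D$, put
$$j=\lfloor D/q\rfloor,\qquad h=\frac1{4\sqrt{D(k+D)}},\qquad \lambda_D=\frac{\sqrt{k+D}}{D^{3/2}}.$$
Let $\mathsf U_{j-1}$ be the Chebyshev polynomial of the second kind. Then $g(x)=x\,\mathsf U_{j-1}(\sqrt x)^2/j^2$ is a polynomial of degree $j$. Write $g(x)^q=\sum_{l=1}^D\alpha_lx^l$, set $H=(9e^{3+2k/d})^D$, and define
$$K(\lambda)=g(e^{-h\lambda})^q,\qquad \Psi(t)=\sum_{l=1}^D\alpha_l\min\{\psi_{2hl}(t),H\}.\tag{3}$$

**Proposition 1.** *(a) For all $\lambda\ge0$,*
$$\max\Big(0,\,1-\frac{\lambda}{4q\lambda_D}\Big)\le K(\lambda)\le\Big(1+\frac{\lambda}{48q^2\lambda_D}\Big)^{-q}.\tag{4}$$

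*(b) Let $\mathcal J\subset\{1,\dots,m\}$. Suppose that numbers $P_i\in[0,1]$ and $\lambda_i\ge0$ satisfy*
$$\sup_t\Big|\frac1m\sum_{i\in\mathcal J}\{{\bf 1}(P_i\le t)-F_{\lambda_i}(t)\}\Big|\le\varepsilon.$$
*Then*
$$\Big|\frac1m\sum_{i\in\mathcal J}\{\Psi(P_i)-K(\lambda_i)\}\Big|\le e^{-D}+9^DH\varepsilon.\tag{5}$$

The proof is in Appendix B. By (4), $K$ gives weight one to a null and little weight to a signal well above $q^2\lambda_D$. By (5), a polynomially small error in the empirical distribution permits $D$ of logarithmic order, provided that $k/d$ is bounded.

## 3. Testing $k$ linear constraints in a linear factor model

### 3.1. Model and assumptions

As in [7], we observe
$$\mathbf Y_i=\mathbf X\boldsymbol\beta_i+\mathbf Z\boldsymbol\gamma_i+\boldsymbol\eta_i\in\mathbb R^n,\qquad i\in\mathcal I=\{1,\dots,m\}.\tag{6}$$
The design $\mathbf X\in\mathbb R^{n\times p}$ has full column rank. The latent factors $\mathbf Z\in\mathbb R^{n\times r}$, with $r\ge1$, are treated as fixed. If they are random and independent of the errors, we condition on them. The vectors $(\eta_{1l},\dots,\eta_{ml})^\top$, $l=1,\dots,n$, are independent and centered normal, with variances $\sigma_i^2$ and correlation matrix $\mathbf R=(\rho_{ii'})$.

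We test $H_{0i}:\mathbf A\boldsymbol\beta_i=\mathbf0$, where $\mathbf A\in\mathbb R^{k\times p}$ has rank $k$. The null and non-null sets are $\mathcal I_0$ and $\mathcal I_1$, their sizes are $m_0$ and $m_1$, and $\pi_0=m_0/m$.

The connection matrix of [7],
$$\mathcal P=\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf A^\top\{\mathbf A(\mathbf X^\top\mathbf X)^{-1}\mathbf A^\top\}^{-1/2},$$
has orthonormal columns. Choose $d\le n-p-r$ and a matrix $\mathcal Q\in\mathbb R^{n\times(d+r)}$ with orthonormal columns and $\mathcal Q^\top\mathbf X=\mathbf0$. With $\mathbf Z_1=\mathcal P^\top\mathbf Z$ and $\mathbf Z_2=\mathcal Q^\top\mathbf Z$,
$$\mathbf U_i=\mathcal P^\top\mathbf Y_i=\sigma_i\boldsymbol\mu_i+\mathbf Z_1\boldsymbol\gamma_i+\sigma_i\boldsymbol\xi_i,\qquad \mathbf G_i=\mathcal Q^\top\mathbf Y_i=\mathbf Z_2\boldsymbol\gamma_i+\sigma_i\boldsymbol\zeta_i,\tag{7}$$
where $\boldsymbol\mu_i=\mathcal P^\top\mathbf X\boldsymbol\beta_i/\sigma_i$. The vectors $(\boldsymbol\xi_i,\boldsymbol\zeta_i)$ are standard normal with cross-covariances $\rho_{ii'}\mathbf I$. The non-centrality $\lambda_i=\|\boldsymbol\mu_i\|^2$ vanishes exactly on $\mathcal I_0$. For matrices, $\|\cdot\|$ denotes the operator norm.

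Fix $\kappa,\epsilon\in(0,1)$. Let $\mathcal I_*\subset\mathcal I$ be a nonrandom set, with $\mathcal I_*=\mathcal I$ as the default.

**Conditions.**

- **C1.** $\|\mathbf R\|\le m/N$, $d\ge2$, $\max(k,r^2)\le d/\kappa$ and $r^2d\le N^{1-\epsilon}$.
- **C2.** $\kappa\le\sigma_i\le1/\kappa$ and $\|\boldsymbol\gamma_i\|\le1/\kappa$ for all $i$, and $\|m^{-1}\sum_i\boldsymbol\gamma_i\boldsymbol\gamma_i^\top\|\le1/(\kappa r)$.
- **C3.** The singular values of $\mathbf Z_2$ lie in $[\kappa\sqrt d,\sqrt d/\kappa]$, and $\|\mathbf Z_1\|\le\sqrt d/\kappa$.
- **C4.** For every unit vector $\mathbf w\in\mathbb R^r$,
$$\#\{i\in\mathcal I_*\cap\mathcal I_0:|\mathbf w^\top\boldsymbol\gamma_i|\ge\kappa/\sqrt r\}\ge|\mathcal I_*\cap\mathcal I_1|+\kappa m.$$

The weak dependence assumption of [7] is $m^{-2}\sum_{i\ne i'}|\rho_{ii'}|=O(m^{-\delta})$. Since $\|\mathbf R\|^2\le\sum_{i,i'}|\rho_{ii'}|$, it permits $N\asymp m^{\min(\delta,1)/2}$, and then $\log N\asymp\log m$. Condition C1 allows a sample size as small as $n=p+r+2$ when $k$ and $r$ are fixed. If $n$ is very large, one may take $d<n-p-r$.

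The scaling of the loadings in C2 is that of [7]. Condition C3 allows the factors to be confounded with the tested covariates. Condition C4 asks for a null majority within $\mathcal I_*$ in every loading direction, and is a quantitative relative of the sparsity identification condition in [20]. The signals may be arbitrarily large and may be aligned with the loadings.

**Remark 1.** Some condition like C4 is unavoidable. Suppose that $\sigma_i\boldsymbol\mu_i=\mathbf B\boldsymbol\gamma_i$ on $\mathcal I_1$, where $\mathbf B\boldsymbol\gamma_i\ne\mathbf0$ for all $i$. Replace $\mathbf Z$ by $\mathbf Z+\mathcal P\mathbf B$ and each $\sigma_i\boldsymbol\mu_i$ by $\sigma_i\boldsymbol\mu_i-\mathbf B\boldsymbol\gamma_i$. The law of the data is unchanged, but $\mathcal I_0$ and $\mathcal I_1$ are exchanged.

### 3.2. Factor adjustment by maximizing the null count

Write $\mathbf Z_2=\boldsymbol\Phi\mathbf M$, where $\boldsymbol\Phi$ has $r$ orthonormal columns, and put $\boldsymbol\Theta_0=\mathbf Z_1\mathbf M^{-1}$. By C3, $\boldsymbol\Theta_0$ belongs to
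$$\mathcal T=\{\boldsymbol\Theta\in\mathbb R^{k\times r}:\|\boldsymbol\Theta\|\le\kappa^{-2}\}.$$
For $\boldsymbol\Theta\in\mathcal T$, let $\boldsymbol\Omega_{\boldsymbol\Theta}=(\mathbf I+\boldsymbol\Theta\boldsymbol\Theta^\top)^{-1/2}$. For any $\boldsymbol\Phi'$ with $r$ orthonormal columns, define
$$T_i(\boldsymbol\Theta,\boldsymbol\Phi')=\|\boldsymbol\Omega_{\boldsymbol\Theta}(\mathbf U_i-\boldsymbol\Theta\boldsymbol\Phi'^\top\mathbf G_i)\|^2,\qquad S_i(\boldsymbol\Phi')=\|(\mathbf I-\boldsymbol\Phi'\boldsymbol\Phi'^\top)\mathbf G_i\|^2.$$
Let $P_i(\boldsymbol\Theta,\boldsymbol\Phi')=1-I_{a,b}\{T_i/(T_i+S_i)\}$, with the value zero if $S_i=0$.

For nonrandom $\boldsymbol\Theta$, the vector $\boldsymbol\Omega_{\boldsymbol\Theta}(\boldsymbol\xi_i-\boldsymbol\Theta\boldsymbol\Phi^\top\boldsymbol\zeta_i)$ is standard normal and independent of $S_i(\boldsymbol\Phi)/\sigma_i^2\sim\chi^2_d$. Hence $P_i(\boldsymbol\Theta,\boldsymbol\Phi)$ has distribution function $F_{\lambda_i(\boldsymbol\Theta)}$, where
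$$\lambda_i(\boldsymbol\Theta)=\big\|\boldsymbol\Omega_{\boldsymbol\Theta}\{\boldsymbol\mu_i+(\boldsymbol\Theta_0-\boldsymbol\Theta)\mathbf M\boldsymbol\gamma_i/\sigma_i\}\big\|^2.\tag{8}$$
We call $P_i^{\rm or}=P_i(\boldsymbol\Theta_0,\boldsymbol\Phi)$ the oracle $p$-values. When $d=n-p-r$, they come from the usual $F$ tests with $\mathbf Z$ observed.

The procedure takes $r$, $\kappa$, $D$ and $q$ as inputs.

(a) [Residual factor space] Let $\widehat{\boldsymbol\Phi}$ contain the leading $r$ eigenvectors of $m^{-1}\sum_i\mathbf G_i\mathbf G_i^\top$.

(b) [Factor adjustment] Let $\widehat{\boldsymbol\Theta}$ maximize $\sum_{i\in\mathcal I_*}\Psi\{P_i(\boldsymbol\Theta,\widehat{\boldsymbol\Phi})\}$ over $\mathcal T$, and put $\widehat P_i=P_i(\widehat{\boldsymbol\Theta},\widehat{\boldsymbol\Phi})$.

(c) [Estimation] Let $\widehat\pi_0$ be $m^{-1}\sum_{i\in\mathcal I}\Psi(\widehat P_i)$ truncated to $[0,1]$. With $R(t)=\#\{i:\widehat P_i\le t\}$, set
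$$\widehat{\rm FDP}(t)=\min\Big\{1,\frac{m\widehat\pi_0t}{R(t)\vee1}\Big\}.$$

A maximizer in (b) exists because the criterion is continuous for $d>2$ and takes finitely many values for $d=2$.

Let $V(t)=\#\{i\in\mathcal I_0:\widehat P_i\le t\}$ and ${\rm FDP}(t)=V(t)/\{R(t)\vee1\}$. The superscript "or" marks the same quantities computed from $P_i^{\rm or}$. The superscript "ad" marks those computed from the oracle chi-squared statistics $\|\boldsymbol\mu_i+\boldsymbol\xi_i\|^2$ of [7].

### 3.3. Consistency of the estimated FDP

Put $c_0=\epsilon/\{12(9+2/\kappa)\}$.

**Theorem 1.** *There are constants $C_0$ and $C$, depending only on $\kappa$ and $\epsilon$, with the following property. Assume model (6) and C1–C4, let $1\le q\le D\le c_0\log N$, and define*
$$\mathcal E=e^{-D}+\frac1m\sum_{i\in\mathcal I_1}\min\Big\{1,\Big(\frac{C_0q^2\lambda_D}{\lambda_i}\Big)^q\Big\}.$$
*With probability at least $1-CN^{-\epsilon/3}$, the following hold simultaneously for all $t\in(0,1]$.*

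*(a) $|\widehat\pi_0-\pi_0|\le C\mathcal E$ and $|\widehat{\rm FDP}(t)-{\rm FDP}(t)|\le C\mathcal E/t$.*

*(b) $|R(t)-R^{\rm or}(t)|/m\le C\mathcal E^{1/4}t^{-1/2}$ and $|\widehat{\rm FDP}(t)-{\rm FDP}^{\rm or}(t)|\le C\mathcal E^{1/4}t^{-3/2}$.*

*(c) If $\mathcal I_*=\mathcal I$, then $\widehat{\rm FDP}(t)\ge{\rm FDP}(t)-Cq/(Dt)$.*

The proof is in Appendix B. Take $q=1$ and $D=\lfloor c_0\log N\rfloor$, so that $\lambda_D\asymp\lambda_*$. Then $\mathcal E\to0$ as $N\to\infty$, provided that all but $o(m)$ of the signals exceed $\lambda_*$ by a diverging factor. This choice uses no knowledge of the signal sizes. By (c), it remains asymptotically conservative for arbitrary signals when $\mathcal I_*=\mathcal I$. The bounds are simultaneous in $t$, so they also apply to data-driven thresholds.

**Remark 2.** If all $\lambda_i$ are uniformly $o(\sqrt k)$, Lemma 1(b) shows that the non-null $p$-values are asymptotically uniform. Storey's estimate of $\pi_0$ then tends to one, and the FDP is overestimated by the full factor $1/\pi_0$. Since $\lambda_*\le\sqrt{2k}/\log N$, there is a diverging range of signal sizes in which this happens while $\widehat{\rm FDP}$ is consistent.

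### 3.4. Optimality of the signal threshold

Write $L=\log N$, so that $\lambda_*=\sqrt{k+L}/L^{3/2}$. Let $\mathcal B(\lambda,\varpi)$ be the set of coefficient arrays $(\boldsymbol\beta_i)$ with $m_1\le\varpi m$ and $\lambda_i\ge\lambda$ for all $i\in\mathcal I_1$.

**Theorem 2.** *Fix $\varpi,t\in(0,1)$. There is $N_0$, depending only on $\varpi$ and $t$, such that the following holds for $N_0\le N\le m$ and $0<\lambda\le10^{-4}L^2\lambda_*$. In model (6), let $\mathbf Z$, the $\boldsymbol\gamma_i$ and the $\sigma_i>0$ be arbitrary and known, with $\mathbf Z_2$ of rank $r$. There is a known $\mathbf R$ with $\|\mathbf R\|\le m/N$, equal to the identity if $N=m$, for which every estimator $\widetilde F$ satisfies*
$$\sup_{\mathcal B(\lambda,\varpi)}{\rm P}\Big\{|\widetilde F-{\rm FDP}^{\rm or}(t)|\ge\frac{\varpi t}8\exp\big(-20\sqrt{\lambda/\lambda_*}\big)\Big\}\ge\frac13.$$
*The same bound holds for ${\rm FDP}^{\rm ad}(t)$.*

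**Corollary 1.** *Fix $t\in(0,1)$ and $\varpi\in(0,1/2)$, and consider a sequence of models (6) with $N\to\infty$ that satisfy C1–C3. Suppose that for every unit vector $\mathbf w$, at least $(2\varpi+\kappa)m$ indices have $|\mathbf w^\top\boldsymbol\gamma_i|\ge\kappa/\sqrt r$. Take $\mathcal I_*=\mathcal I$ and $D=\lfloor c_0L\rfloor$. The following statements are uniform over $\mathcal B(\lambda,\varpi)$ and $\|\mathbf R\|\le m/N$.*

*(a) A uniformly consistent estimator of ${\rm FDP}^{\rm or}(t)$ exists if and only if $\lambda/\lambda_*\to\infty$. In that case $\widehat{\rm FDP}(t)$ with $q=1$ is one, and it is also consistent for ${\rm FDP}(t)$.*

*(b) If $\lambda\le10^{-4}L^2\lambda_*$, a choice of $q$ depending on $\lambda$ gives*
$$|\widehat{\rm FDP}(t)-{\rm FDP}^{\rm or}(t)|\le C\exp\big(-c\sqrt{\lambda/\lambda_*}\big)$$
*with probability tending to one, where $c,C>0$ depend only on $\kappa$, $\epsilon$ and $t$. Only these two constants can be improved.*

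*(c) If also $(k+\|\mathbf Z_1\|^2)/d\to0$, then (a) holds with ${\rm FDP}^{\rm ad}$ in place of ${\rm FDP}^{\rm or}$.*

The proofs are in Appendix D. Part (c) gives the conclusion of Theorem 1 of [7], in probability, with $c_{\rm DZ}$ replaced by one and with $k$ allowed to diverge. The loading assumption is mild. For loadings drawn independently and uniformly from the unit sphere, the uniform law of large numbers for slabs verifies it for any $\varpi<1/2$ and small enough $\kappa$.

## 4. Uniform accuracy of the factor adjustment

The bound (5) magnifies errors exponentially in $D$. Weak signals can leave an error in $\widehat{\boldsymbol\Theta}$ that is too large to be treated as a perturbation in that bound. However, (8) shows that a wrong adjustment still produces non-central $F$ statistics, with different non-centralities. We therefore compare each candidate adjustment with its own $F$ mixture.

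**Proposition 2.** *Assume C1–C4 and put $\tau=N^{-\epsilon/6}$. With probability at least $1-C\tau^2$, there is a map $\boldsymbol\Theta\mapsto\boldsymbol\Theta^\circ$ from $\mathcal T$ to $\mathcal T$, with $\boldsymbol\Theta_0$ in its range, such that for $\mathcal J=\mathcal I,\mathcal I_0,\mathcal I_*$,*
$$\sup_{\boldsymbol\Theta\in\mathcal T}\sup_t\Big|\frac1m\sum_{i\in\mathcal J}\big[{\bf 1}\{P_i(\boldsymbol\Theta,\widehat{\boldsymbol\Phi})\le t\}-F_{\lambda_i(\boldsymbol\Theta^\circ)}(t)\big]\Big|\le C\tau.\tag{9}$$
*On the same event, the corresponding bound holds for $P_i^{\rm or}$ and $F_{\lambda_i(\boldsymbol\Theta_0)}$. The constant depends only on $\kappa$ and $\epsilon$.*

The proof is in Appendix C. The map accounts for the unknown rotation between $\widehat{\boldsymbol\Phi}$ and $\boldsymbol\Phi$. The bound does not involve the signal sizes.

## 5. Concluding remarks

Under the conditions of Corollary 1, the FDP of the oracle tests is estimable exactly when the signals exceed $\sqrt{k+\log N}/(\log N)^{3/2}$ by a diverging factor. This removes the multiplicative bias in [7] and answers the question about large degrees of freedom, for the linear factor model within the range C1.

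Our conditions and those of [7] are not nested. We allow bounded $n$, diverging $k$, confounding, and a constant fraction of signals in $\mathcal I_*$. We require $\mathcal I_*$ to be nonrandom and of size proportional to $m$, and we bound $r^2d$ by a power of $N$. Normality is used in the exact identity (2), so the conjecture in [7] about non-normal errors is not settled here.

The results are theoretical. The constant $c_0$ is too small to guide practice, step (b) is a nonconvex maximization, and we have made no numerical study. A data-driven choice of $D$ and the case $k/d\to\infty$ remain to be treated.

## Appendix A: Notation index

| Symbol | Description | Section |
|---|---|---|
| $F_\lambda$ | Distribution function of the $F$ test $p$-value | 2.1 |
| $D,q,\lambda_D$ | Degree, order and resolution of the kernel | 2.2 |
| $K,\Psi$ | Kernel and the score that estimates it | 2.2 |
| $N,d$ | Effective number of tests; residual degrees of freedom | 3.1 |
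| $\lambda_i,\lambda_i(\boldsymbol\Theta)$ | Non-centrality before and after adjustment | 3.1, 3.2 |
| $\boldsymbol\Phi,\boldsymbol\Theta_0$ | Residual factor basis; correct adjustment | 3.2 |

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\epsilon$ and may change between occurrences.

## Appendix B: Proofs of Proposition 1 and Theorem 1

**Lemma 1.** *Let $k\ge1$, $d\ge2$, $0<u\le1/2$, $0<t\le1$ and $0\le\lambda\le\lambda'$.*

*(a) The function $\psi_u$ is nonnegative and nondecreasing, and (2) holds.*

*(b) $0\le F_{\lambda'}(t)-F_\lambda(t)\le(\lambda'-\lambda)/\sqrt k$, and $F_0(t)=t$.*

*(c) ${\rm E}_\lambda\psi_u(P)^2\le\exp\{(1+k/d)(3ku^2+u)\}$.*

*(d) If $k\le d/\kappa$ and $\sqrt{\lambda'}\le(1+\vartheta)(\sqrt\lambda+\vartheta k^{1/4})$ for some $\vartheta\ge0$, then $F_{\lambda'}(t)-F_\lambda(t)\le C\sqrt{\vartheta/t}$.*

**Proof of Lemma 1.** Put $B=T/(T+S)$, and let $f$ be the ${\rm Beta}(a,b)$ density. Given a Poisson variable $J$ with mean $\lambda/2$, $B$ has the ${\rm Beta}(a+J,b)$ density $f_J(x)=x^Jf(x)/{\rm E}_0B^J$.

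(a) As a function of $x$, (1) is nonincreasing. It is the null density of $(1-u)B$ divided by $f$. Therefore
$${\rm E}\{\psi_u(P)\mid J=l\}={\rm E}_0\{(1-u)B\}^l/{\rm E}_0B^l=(1-u)^l.$$
Averaging over $J$ gives (2).

(b) Let $p_l={\rm P}(P\le t\mid J=l)$. The ratio $f_{l+1}/f_l$ is proportional to $x$, so $p_{l+1}\ge p_l$. The difference is at most the coefficient of variation of ${\rm Beta}(a+l,b)$, which is
$$\Big\{\frac b{(a+l)(a+b+l+1)}\Big\}^{1/2}\le a^{-1/2}.$$
Now use $\partial F_\lambda(t)/\partial\lambda={\rm E}(p_{J+1}-p_J)/2$.

(c) By (a) and (b), it suffices to take $\lambda=0$. Put $z=uk/d$ and $\mathsf F=(T/k)/(S/d)$. The density ratio interpretation gives
$${\rm E}_0\psi_u^2=(1-u)^{-a}{\rm E}_0\Big\{\frac{1-B}{1-(1-u)B}\Big\}^{b-1}=(1-u)^{-a}{\rm E}_0(1+z\mathsf F)^{-(b-1)}.$$
The weighted arithmetic–geometric mean inequality gives $1+z\mathsf F\ge(1+z)\mathsf F^{z/(1+z)}$. With $s=(b-1)z/(1+z)\le ua\le a/2$,
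$$\log{\rm E}_0\psi_u^2\le-a\log(1-u)-(b-1)\log(1+z)+\log{\rm E}_0\mathsf F^{-s}.$$
Since $bz=au$, the first two terms sum to at most $au^2+z+bz^2/2$.

For the third term, we use the standard bounds $\log x-1/x\le(\log\Gamma)'(x)\le\log x$ and $(\log\Gamma)''(x)\le1/x+1/x^2$. As $a\ge1/2$ and $b\ge1$, Taylor's theorem gives
$$\log{\rm E}_0\mathsf F^{-s}=\log\frac{a^s\Gamma(a-s)}{\Gamma(a)}+\log\frac{\Gamma(b+s)}{b^s\Gamma(b)}\le\frac sa+\frac{5s^2}a+\frac{s^2}b.$$
The total is at most $(1+k/d)u+\{6+3k/(2d)\}au^2$, which proves (c).

(d) Take $u=ct/\sqrt k$, with $c$ so small that (c) gives ${\rm var}_0\,\psi_u(P)\le t/4$. By monotonicity and the Cauchy–Schwarz inequality,
$$t\psi_u(t)\ge\int_0^t\psi_u\ge t-\sqrt{t\cdot t/4}=t/2.$$
Put $v=\lambda/\sqrt k$. Markov's inequality and (2) now give $1-F_\lambda(t)\le2e^{-ctv/2}\le C/\{t(1+v)\}$.

If $\vartheta\le1$, the hypothesis and (b) give $F_{\lambda'}(t)-F_\lambda(t)\le C\vartheta(1+v)$. The geometric mean of these two bounds proves (d). For $\vartheta>1$ the claim is trivial. ∎

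**Proof of Proposition 1.** (a) Write $e^{-h\lambda}=\cos^2\phi$ with $0\le\phi<\pi/2$, and put $y=j^2\tan^2\phi\ge j^2h\lambda$. Then $g(e^{-h\lambda})=\sin^2(j\phi)/y$ for $\lambda>0$, and $g(1)=1$.

If $y\ge3/2$, this is at most $1/y\le(1+y/3)^{-1}$. If $y<3/2$, then $j\phi\le\sqrt y<\pi/2$, and the inequality $\sin^{-2}x\ge x^{-2}+1/3$ gives the same bound. Since $j\ge D/(2q)$ and $D^2h=1/(4\lambda_D)$, the upper bound in (4) follows.

As $0\le g\le1$ on $[0,1]$, Markov's polynomial inequality gives $|g'|\le j^2$ there. Hence $1-K(\lambda)\le qj^2h\lambda\le\lambda/(4q\lambda_D)$.

(b) By the recurrence $\mathsf U_{l+1}(x)=2x\mathsf U_l(x)-\mathsf U_{l-1}(x)$, the absolute coefficients of $\mathsf U_l$ sum to at most $3^l$. Thus $\sum_l|\alpha_l|\le9^D$.

For $u=2hl\le\frac12\sqrt{D/(k+D)}$, Lemma 1(c) gives ${\rm E}_\lambda\psi_u^2\le e^{(2+2k/d)D}$. Truncation at $H$ therefore changes the mean of $\psi_u$ by at most ${\rm E}_\lambda\psi_u^2/H\le(9e)^{-D}$. By (2), $|{\rm E}_\lambda\Psi(P)-K(\lambda)|\le e^{-D}$.

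Finally, $\min(\psi_u,H)=\int_0^H{\bf 1}(\psi_u>y)\,dy$, and each nonempty set $\{\psi_u>y\}$ is an interval ending at one. The empirical and population sums of $\min(\psi_u,H)$, divided by $m$, thus differ by at most $H\varepsilon$. This proves (5). ∎

We shall use the following comparison. For $\boldsymbol\Theta,\boldsymbol\Theta'\in\mathcal T$ and every vector $\mathbf x$,
$$\frac{\kappa^4}2\|\mathbf x\|^2\le\|\boldsymbol\Omega_{\boldsymbol\Theta}\mathbf x\|^2\le\|\mathbf x\|^2,\qquad\|\boldsymbol\Omega_{\boldsymbol\Theta'}\mathbf x\|\le(1+\kappa^{-2}\|\boldsymbol\Theta-\boldsymbol\Theta'\|)\|\boldsymbol\Omega_{\boldsymbol\Theta}\mathbf x\|.\tag{10}$$
The last inequality follows by inverting $\mathbf I+\boldsymbol\Theta\boldsymbol\Theta^\top\preceq(1+2\kappa^{-2}\|\boldsymbol\Theta-\boldsymbol\Theta'\|)(\mathbf I+\boldsymbol\Theta'\boldsymbol\Theta'^\top)$.

**Proof of Theorem 1.** By enlarging $C$, we may assume that $N$ is large and $4e^{-D}\le\kappa/4$. We work on the event of Proposition 2. The choice of $c_0$ gives $9^DH\le e^{-D}N^{\epsilon/12}$. Hence $\tau\le e^{-D}$, and (5) and (9) yield
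$$\sup_{\boldsymbol\Theta\in\mathcal T}\Big|\frac1m\sum_{i\in\mathcal J}\big[\Psi\{P_i(\boldsymbol\Theta,\widehat{\boldsymbol\Phi})\}-K\{\lambda_i(\boldsymbol\Theta^\circ)\}\big]\Big|\le2e^{-D},\qquad\mathcal J=\mathcal I,\mathcal I_*.\tag{11}$$
Put $\boldsymbol\Theta_1=\widehat{\boldsymbol\Theta}{}^\circ$ and $\widetilde\lambda_i=\lambda_i(\boldsymbol\Theta_1)$, and define
$$\boldsymbol\Delta=(\boldsymbol\Theta_0-\boldsymbol\Theta_1)\mathbf M,\qquad\bar\Delta=\|\boldsymbol\Delta\|_F^2/r,\qquad\Delta_i=\|\boldsymbol\Delta\boldsymbol\gamma_i\|^2/\sigma_i^2.$$
By C2, (8) and (10),
$$\frac1m\sum_i\Delta_i\le\kappa^{-3}\bar\Delta,\qquad\frac{\kappa^4}2\Delta_i\le\widetilde\lambda_i\le\Delta_i\quad(i\in\mathcal I_0).\tag{12}$$
Let $a_0=|\mathcal I_*\cap\mathcal I_0|/m$ and $a_1=|\mathcal I_*\cap\mathcal I_1|/m$.

STEP I: *a wrong adjustment moves many nulls.* We claim that, for a constant $c_1>0$, at least $(a_1+\kappa/2)m$ indices in $\mathcal I_*\cap\mathcal I_0$ satisfy $\|\boldsymbol\Delta\boldsymbol\gamma_i\|^2\ge c_1\bar\Delta$.

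This follows from C4 if $\boldsymbol\Delta=\mathbf0$. Otherwise, hold $\boldsymbol\Delta$ fixed and put $\mathbf w=\boldsymbol\Delta^\top\mathbf g/\|\boldsymbol\Delta\|_F$ for an auxiliary standard normal vector $\mathbf g$. The covariance matrix of $\mathbf w$ has trace one, so for $s>0$,
$${\rm P}(\|\mathbf w\|^2\le s)\le e^{1/2}\,{\rm E}e^{-\|\mathbf w\|^2/(2s)}\le e^{1/2}(1+1/s)^{-1/2}\le\sqrt{es}.$$
If $\|\boldsymbol\Delta\boldsymbol\gamma_i\|^2<c_1\bar\Delta$, then ${\rm E}(\mathbf w^\top\boldsymbol\gamma_i)^2<c_1/r$. Taking $s=\kappa^2/(16e)$ and $c_1=\kappa^3s/4$, we get
$${\rm P}\big(|\mathbf w^\top\boldsymbol\gamma_i|\ge\kappa\|\mathbf w\|/\sqrt r\big)\le\sqrt{es}+\frac{c_1}{\kappa^2s}=\frac\kappa2.$$
Applying C4 to $\mathbf w/\|\mathbf w\|$ and taking expectations proves the claim.

For the indices in the claim, (4), (12) and Bernoulli's inequality give
$$K(\widetilde\lambda_i)\le\frac1{1+y},\qquad\text{where }y=\frac{c_2\bar\Delta}{q\lambda_D}\text{ and }c_2=\frac{\kappa^6c_1}{96}.$$

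STEP II: *use of the maximization.* Some candidate is mapped to $\boldsymbol\Theta_0$, and $\lambda_i(\boldsymbol\Theta_0)=0$ on $\mathcal I_0$. Since $K\ge0$ and $K(0)=1$, (11) gives $m^{-1}\sum_{i\in\mathcal I_*}K(\widetilde\lambda_i)\ge a_0-4e^{-D}$. By Step I,
$$\Big(a_1+\frac\kappa2\Big)\frac y{1+y}\le\frac1m\sum_{i\in\mathcal I_*\cap\mathcal I_1}K(\widetilde\lambda_i)+4e^{-D}.$$
The right side is at most $a_1+\kappa/4$, and $a_1+\kappa\le1$. Hence $1/(1+y)\ge\kappa/4$. Substituting this back gives
$$\frac{\kappa^2}8y\le\mathcal A+4e^{-D},\qquad\text{where }\mathcal A=\frac1m\sum_{i\in\mathcal I_1}K(\widetilde\lambda_i).\tag{13}$$

STEP III: *the signals remain separated.* Take $C_0=\max\{384\kappa^{-4},64/(c_2\kappa^5)\}$ and $\Lambda=C_0q^2\lambda_D$. If $\lambda_i>\Lambda$ and $\Delta_i\le\Lambda/4$, then (8) and (10) give $\widetilde\lambda_i\ge\kappa^4\lambda_i/8$. In that case $K(\widetilde\lambda_i)\le(\Lambda/\lambda_i)^q$ by (4).

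By (12), the fraction of indices with $\Delta_i>\Lambda/4$ is at most $4\kappa^{-3}\bar\Delta/\Lambda\le\kappa^2y/16$. Therefore $\mathcal A\le\mathcal E+\kappa^2y/16$. Together with (13), this gives
$$\mathcal A\le C\mathcal E,\qquad\bar\Delta\le Cq\lambda_D\mathcal E\le C\frac qD\sqrt k\,\mathcal E,\tag{14}$$
where we used $\lambda_D\le\sqrt{2k}/D$.

STEP IV: *parts (a) and (c).* By (4) and (12),
$$-\frac{\bar\Delta}{4\kappa^3q\lambda_D}\le\frac1m\sum_iK(\widetilde\lambda_i)-\pi_0\le\mathcal A.$$
Thus (11) and (14) give $|\widehat\pi_0-\pi_0|\le C\mathcal E$. Let $C_1$ be the constant in (9). Lemma 1(b), (12) and (14) give
$$|V(t)/m-\pi_0t|\le C_1\tau+C(q/D)\mathcal E,\qquad R(t)/m\ge t-C_1\tau.\tag{15}$$
For $t\le2C_1\tau$, all the claims about false discovery proportions are trivial. For larger $t$, we have $R(t)\ge mt/2$, and (a) follows from (15).

If $\mathcal I_*=\mathcal I$, the maximization and (11) give $\widehat\pi_0\ge\pi_0-2e^{-D}$. Since $\mathcal E\le2$ and $\tau\le e^{-D}\le1/D$, (15) proves (c).

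STEP V: *part (b).* By C1, $r\sqrt k\le d/\kappa$. Hence C3 and (14) give
$$\|\boldsymbol\Theta_1-\boldsymbol\Theta_0\|^2\le\frac{r\bar\Delta}{\kappa^2d}\le C\mathcal E.$$
Put $\vartheta_i=\kappa^{-2}\|\boldsymbol\Theta_1-\boldsymbol\Theta_0\|+\Delta_i^{1/2}k^{-1/4}$, so that $m^{-1}\sum_i\vartheta_i^2\le C\mathcal E$. By (8) and (10), the smaller and the larger of $\widetilde\lambda_i$ and $\lambda_i(\boldsymbol\Theta_0)$ satisfy the hypothesis of Lemma 1(d) with $\vartheta=\vartheta_i$. Proposition 2 and Jensen's inequality then give
$$|R(t)-R^{\rm or}(t)|/m\le C\tau+C\mathcal E^{1/4}t^{-1/2}.$$
Also $|V(t)-V^{\rm or}(t)|/m\le C\mathcal E$. For $t>2C_1\tau$,
$$|{\rm FDP}(t)-{\rm FDP}^{\rm or}(t)|\le\frac{|V(t)-V^{\rm or}(t)|+|R(t)-R^{\rm or}(t)|}{R(t)}\le C\mathcal E^{1/4}t^{-3/2}.$$
Combining this with (a) completes the proof. ∎

## Appendix C: Proof of Proposition 2

We use two published results.

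1. *Gaussian Hölder inequality* ([5], Theorem 1). Let centered vectors $\mathbf x_1,\dots,\mathbf x_m$ be jointly normal. Suppose that their joint covariance matrix is at most $\varrho$ times its block diagonal part, in the positive semidefinite order. Then ${\rm E}\prod_if_i(\mathbf x_i)\le\prod_i\{{\rm E}f_i(\mathbf x_i)^\varrho\}^{1/\varrho}$ for nonnegative measurable $f_i$.

2. *Eigenvector perturbation* ([22], Theorem 2). Let $\boldsymbol\Phi$ and $\widehat{\boldsymbol\Phi}$ be orthonormal bases of the leading $r$-dimensional eigenspaces of symmetric matrices $\boldsymbol\Sigma$ and $\widehat{\boldsymbol\Sigma}$. If the $r$th eigenvalue of $\boldsymbol\Sigma$ exceeds the next by $\varsigma>0$, then $\|\widehat{\boldsymbol\Phi}-\boldsymbol\Phi\mathbf O\|_F\le2^{3/2}\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_F/\varsigma$ for some orthogonal $\mathbf O$.

**Lemma 2.** *If $\|\mathbf R\|\le m/N$ and $f_i=f_i(\boldsymbol\xi_i,\boldsymbol\zeta_i)$ takes values in $[0,1]$, then for $x>0$,*
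$${\rm P}\Big\{\Big|\frac1m\sum_i(f_i-{\rm E}f_i)\Big|>x\Big\}\le2e^{-2Nx^2}.$$

**Proof of Lemma 2.** The first result with $\varrho=m/N$, followed by Hoeffding's lemma, gives ${\rm E}\exp\{s\sum_i(f_i-{\rm E}f_i)\}\le\exp(m\varrho s^2/8)$. Apply Chernoff's bound with $s=\pm4x/\varrho$. ∎

**Lemma 3.** *For $T$ and $S$ as in Section 2.1, the density of $\sqrt T$ is at most one. Moreover, $W=\sqrt{T/S}$ satisfies*
$${\rm P}\{x\le W\le(1+\delta)x+\delta\}\le2\sqrt d\,\delta$$
*for all real $x$ and all $\delta>0$.*

**Proof of Lemma 3.** Evaluate the densities at their modes and use $\Gamma(s)\ge\sqrt{2\pi}\,s^{s-1/2}e^{-s}$. This bounds every central chi density by $\sqrt{e/\pi}<1$, and the density of $\log\sqrt S$ by $\sqrt{d/\pi}$. The law of $\sqrt T$ is a mixture of central chi laws, which proves the first claim.

For $x>0$, conditioning on $T$ gives ${\rm P}\{x\le W\le(1+\delta)x\}\le\sqrt d\,\delta$. Conditioning on $S$ shows that $W$ lies in any given interval of length $\delta$ with probability at most $\delta\,{\rm E}\sqrt S\le\sqrt d\,\delta$. The latter bound also covers $x\le0$. ∎

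**Proof of Proposition 2.** We may assume that $N$ is large.

STEP I: *the residual factor space.* Let $\widehat{\boldsymbol\Sigma}=m^{-1}\sum_i\mathbf G_i\mathbf G_i^\top$ and $\bar\sigma^2=m^{-1}\sum_i\sigma_i^2$. The mean of $\widehat{\boldsymbol\Sigma}$ is
$$\boldsymbol\Sigma=\mathbf Z_2\Big(\frac1m\sum_i\boldsymbol\gamma_i\boldsymbol\gamma_i^\top\Big)\mathbf Z_2^\top+\bar\sigma^2\mathbf I.$$
Condition C4 implies $m^{-1}\sum_i\boldsymbol\gamma_i\boldsymbol\gamma_i^\top\succeq(\kappa^3/r)\mathbf I$. Thus $\boldsymbol\Phi$ spans the leading eigenspace of $\boldsymbol\Sigma$, and the gap is at least $\kappa^5d/r$. With $\boldsymbol\Upsilon=m^{-1}\sum_i\sigma_i\boldsymbol\zeta_i\boldsymbol\gamma_i^\top$,
$$\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma=\mathbf Z_2\boldsymbol\Upsilon^\top+\boldsymbol\Upsilon\mathbf Z_2^\top+\frac1m\sum_i\sigma_i^2(\boldsymbol\zeta_i\boldsymbol\zeta_i^\top-\mathbf I).$$
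We have ${\rm E}\|\boldsymbol\Upsilon\|_F^2\le(d+r)m^{-2}\|\mathbf R\|\sum_i\sigma_i^2\|\boldsymbol\gamma_i\|^2\le Cd/N$. Each entry of the last term has variance at most $Cm^{-2}\sum_{i,i'}\rho_{ii'}^2\le C/N$. Hence ${\rm E}\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_F^2\le Cd^2/N$.

By Markov's inequality and the perturbation bound, with probability at least $1-\tau^2$ there is an orthogonal $\mathbf O$ such that
$$\|\widehat{\boldsymbol\Phi}-\boldsymbol\Phi\mathbf O\|\le C\delta_0,\qquad\delta_0=\frac r{\tau\sqrt N}.\tag{16}$$

STEP II: *a finite set of adjustments.* Choose a nonrandom $N^{-1}$-net $\mathcal N\subset\mathcal T$ in operator norm that contains $\boldsymbol\Theta_0$. By the volume bound and C1, we can arrange that
$$\log|\mathcal N|\le Ckr\log N\le CN^{1-\epsilon}\log N.$$
For each $\boldsymbol\Theta\in\mathcal N$ and each of the three sets $\mathcal J$, the function $m^{-1}\sum_{i\in\mathcal J}F_{\lambda_i(\boldsymbol\Theta)}$ is continuous. Choose a grid of at most $2+1/\tau$ points between which it increases by at most $\tau$, and apply Lemma 2 with $x=\tau$ at each grid point.

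Since $N\tau^2=N^{1-\epsilon/3}$, a union bound and monotonicity give, with probability at least $1-\tau^2$,
$$\max_{\boldsymbol\Theta\in\mathcal N}\sup_t\Big|\frac1m\sum_{i\in\mathcal J}\big[{\bf 1}\{P_i(\boldsymbol\Theta,\boldsymbol\Phi)\le t\}-F_{\lambda_i(\boldsymbol\Theta)}(t)\big]\Big|\le2\tau\tag{17}$$
for all three sets. This includes the claim for the oracle.

STEP III: *all adjustments.* Call $i$ regular if $\|\mathbf G_i\|^2\le\sigma_i^2d/\tau$ and $S_i(\boldsymbol\Phi)\ge\tau\sigma_i^2d$. The first requirement fails with probability at most $C\tau$, by Markov's inequality. The second fails with probability at most $(e\tau)^{d/2}\le e\tau$, by Chernoff's bound. By Lemma 2, with probability at least $1-\tau^2$ all but $C\tau m$ indices are regular. For these indices, $\|\mathbf G_i\|\le S_i(\boldsymbol\Phi)^{1/2}/\tau$.

Let $\boldsymbol\Theta^\circ$ be a point of $\mathcal N$ nearest to $\boldsymbol\Theta\mathbf O^\top$. Then $(\boldsymbol\Theta_0\mathbf O)^\circ=\boldsymbol\Theta_0$. By (16),
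$$\|\boldsymbol\Theta\widehat{\boldsymbol\Phi}^\top-\boldsymbol\Theta^\circ\boldsymbol\Phi^\top\|\le C\delta_0,\qquad|S_i(\widehat{\boldsymbol\Phi})^{1/2}-S_i(\boldsymbol\Phi)^{1/2}|\le C\delta_0\|\mathbf G_i\|.$$
Since $\boldsymbol\Omega_{\boldsymbol\Theta}=\boldsymbol\Omega_{\boldsymbol\Theta\mathbf O^\top}$, (10) gives
$$T_i(\boldsymbol\Theta,\widehat{\boldsymbol\Phi})^{1/2}\le(1+C/N)\,T_i(\boldsymbol\Theta^\circ,\boldsymbol\Phi)^{1/2}+C\delta_0\|\mathbf G_i\|,$$
and the same holds with the two statistics exchanged.

Let $\widehat W_i$ and $W_i$ be the values of $\sqrt{T_i/S_i}$ at $(\boldsymbol\Theta,\widehat{\boldsymbol\Phi})$ and $(\boldsymbol\Theta^\circ,\boldsymbol\Phi)$. For regular $i$, uniformly in $\boldsymbol\Theta$,
$$\widehat W_i\le\varphi(W_i),\qquad W_i\le\varphi(\widehat W_i),$$
where $\varphi(x)=(1+\delta)x+\delta$ and $\delta=C\delta_0/\tau$. Consequently,
$${\bf 1}\{W_i\ge\varphi(x)\}\le{\bf 1}(\widehat W_i\ge x)\le{\bf 1}\{W_i\ge\varphi^{-1}(x)\}.$$
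The $p$-value is a decreasing function of this ratio. By (17) and Lemma 3, the left side of (9) is at most $C\tau+2\sqrt d\,\delta$. Finally, C1 gives $\sqrt d\,\delta\le CN^{-\epsilon/2}\tau^{-2}=C\tau$. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Put $J=\lceil2L\rceil\le3L$ and $\bar\lambda=e^{-2}\sqrt{J(k+J)}$. Then $\lambda\le\bar\lambda/4$.

STEP I: *two priors with matching moments.* Let $\mathsf T_J$ be the Chebyshev polynomial of the first kind, and put
$$\mathsf C(y)=\mathsf T_J\{(\bar\lambda+\lambda-2y)/(\bar\lambda-\lambda)\}.$$
There are points $\lambda=y_0<\dots<y_J=\bar\lambda$ with $\mathsf C(y_l)=(-1)^l$. Lagrange interpolation gives weights $w_l$, of sign $(-1)^l$, such that $f(0)=\sum_lw_lf(y_l)$ for every polynomial $f$ of degree at most $J$. Hence
$$\sum_l|w_l|=\mathsf C(0)\le\Big(\frac{1+\sqrt{\lambda/\bar\lambda}}{1-\sqrt{\lambda/\bar\lambda}}\Big)^J\le e^{3J\sqrt{\lambda/\bar\lambda}}\le e^{20\sqrt{\lambda/\lambda_*}}.$$
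Consider the signed measure with mass one at zero and mass $-w_l$ at each $y_l$. Its positive and negative parts both have mass $\{1+\mathsf C(0)\}/2$. Normalize them to probability measures $\nu_0$ and $\nu_1$. These are supported on $\{0\}\cup[\lambda,\bar\lambda]$ and share their first $J$ moments. Also $\nu_0\{0\}\ge1/\mathsf C(0)$ and $\nu_1\{0\}=0$.

For $v=0,1$, define a prior for $\boldsymbol\mu\in\mathbb R^k$ as follows. With probability $1-\varpi/2$, set $\boldsymbol\mu=\mathbf0$. Otherwise draw $\|\boldsymbol\mu\|^2$ from $\nu_v$ and choose a uniform direction. If $p_v$ is the resulting probability of $\boldsymbol\mu=\mathbf0$, then
$$\omega:=p_0-p_1\ge\frac\varpi2e^{-20\sqrt{\lambda/\lambda_*}}\ge\frac\varpi2N^{-1/5}.\tag{18}$$

STEP II: *the mixtures are close.* Let $\ell_y$ be the likelihood ratio of $\boldsymbol\mu+\boldsymbol\xi$ to a standard normal vector, when $\boldsymbol\mu$ is uniform on the sphere of radius $\sqrt y$. The moments of the uniform distribution on the sphere give
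$${\rm E}_0\,\ell_y\ell_{y'}={\rm E}\,e^{\boldsymbol\mu^\top\boldsymbol\mu'}=\sum_{l\ge0}\frac{(yy')^l}{4^l\,l!\,(k/2)_l},$$
where $\boldsymbol\mu'$ is an independent vector of radius $\sqrt{y'}$ and $(\cdot)_l$ is the rising factorial.

For $1\le s\le l$, we have $k/2+s-1\ge(k+s)/4\ge(k+l)s/(4l)$. Thus $4^l\,l!\,(k/2)_l\ge\{l(k+l)/e^2\}^l$. Moment matching now gives
$${\rm E}_0\Big\{\int\ell_y\,d(\nu_0-\nu_1)(y)\Big\}^2\le\sum_{l>J}\Big\{\frac{e^2\bar\lambda^2}{l(k+l)}\Big\}^l\le\sum_{l>J}e^{-2l}\le e^{-2J}.$$
The two marginal laws of $\boldsymbol\mu+\boldsymbol\xi$ are therefore within $e^{-J}/4\le N^{-2}/4$ in total variation.

STEP III: *reduction to testing.* Divide $\mathcal I$ into blocks of size $\lfloor m/N\rfloor$, the last possibly smaller. There are at most $3N$ blocks. Let the standardized errors be identical within blocks and independent between blocks, so that $\|\mathbf R\|\le m/N$.

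Draw one $\boldsymbol\mu$ independently for each block from prior $v$, and choose $\boldsymbol\beta_i$ so that $\mathbf X\boldsymbol\beta_i=\sigma_i\mathcal P\boldsymbol\mu_i$. After removing the known factors and scales, each block supplies one copy of $\boldsymbol\mu+\boldsymbol\xi$ together with independent noise. The two laws of the data are thus within $1/N$ in total variation.

Under prior $v$, $m_1/m$ has mean at most $\varpi/2$, and $V^{\rm or}(t)/m$ has mean $p_vt$. Both have variance at most $1/N$. By (18) and Chebyshev's inequality,
$$m_1\le\varpi m\qquad\text{and}\qquad|V^{\rm or}(t)/m-p_vt|<\omega t/4\tag{19}$$
hold with probability $1-o(1)$, at a rate depending only on $\varpi$, $t$ and $N$.

The quantity $R^{\rm or}(t)$ is observable here. If (19) holds and $|\widetilde F-{\rm FDP}^{\rm or}(t)|<\omega t/4$, then $\widetilde F\{R^{\rm or}(t)\vee1\}/m$ is at distance less than $\omega t/2$ from $p_vt$, and so it identifies $v$. The two error probabilities of any test of $v$ sum to at least $1-1/N$.

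Under one of the priors, therefore, (19) and $|\widetilde F-{\rm FDP}^{\rm or}(t)|\ge\omega t/4$ hold together with probability at least $1/2-o(1)$. On (19), the coefficients belong to $\mathcal B(\lambda,\varpi)$. With (18), this proves the theorem. The same argument applies to ${\rm FDP}^{\rm ad}$. ∎

**Proof of Corollary 1.** Removing the non-null indices leaves at least $(2\varpi+\kappa)m-m_1\ge m_1+\kappa m$ indices in the loading assumption. Thus C4 holds throughout $\mathcal B(\lambda,\varpi)$. Also $\lambda_D\le C\lambda_*$.

(a) For $q=1$, we have $\mathcal E\le e^{-D}+C\lambda_*/\lambda$, so Theorem 1 gives sufficiency. If $\lambda/\lambda_*$ is bounded along a subsequence, Theorem 2 excludes uniform consistency.

(b) Put $x=\{\lambda/(eC_0\lambda_D)\}^{1/2}$ and $q=\min\{D,\max(1,\lfloor x\rfloor)\}$. If $x\ge1$, each summand in $\mathcal E$ is at most $e^{-q}$. In all cases,
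$$\mathcal E\le e^{1-x}+2e^{-D}\le C\exp\big(-c\sqrt{\lambda/\lambda_*}\big),$$
because $\sqrt{\lambda/\lambda_*}\le L$. Apply Theorem 1(b) and Theorem 2.

(c) Necessity is part of Theorem 2. For sufficiency, we show that ${\rm FDP}^{\rm or}(t)-{\rm FDP}^{\rm ad}(t)\to0$ in probability, uniformly. Let $F^\infty_\lambda$ be the distribution function of the chi-squared $p$-value. Both oracles have $m_0t$ expected false rejections and at least $mt$ expected rejections. By Lemma 2, it suffices to prove that
$$\max_i|F_{\lambda_i(\boldsymbol\Theta_0)}(t)-F^\infty_{\lambda_i}(t)|\to0.$$
Since $\|\boldsymbol\Theta_0\|\to0$, (10) and Lemma 1(d) allow us to replace $\lambda_i(\boldsymbol\Theta_0)$ by $\lambda_i$.

The $F$ test rejects when $\sqrt T\ge x_t\sqrt S$, where Markov's inequality gives $x_t^2\le k/\{(d-2)t\}\to0$. We have ${\rm E}|\sqrt S-\sqrt d|\le\sqrt2$, and the density of $\sqrt T$ is at most one. Replacing $S$ by $d$ therefore changes the rejection probability by at most $\sqrt2\,x_t$, for every non-centrality.

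The resulting test is a chi-squared test at a level $t'$ with $|t'-t|\le\sqrt2\,x_t$. By the monotone likelihood ratio property, $F^\infty_\lambda$ is concave. Hence $|F^\infty_\lambda(t')-F^\infty_\lambda(t)|\le|t'-t|/\min(t,t')\to0$, uniformly in $\lambda$. ∎
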